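# STARTING NEWTON'S METHOD AFTER A FIXED NUMBER OF MODIFIED NEWTON STEPS: HOLOMORPHIC EQUATIONS IN $L^p$, $1<p<\infty$, UNDER CENTER CONDITIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A center condition on the derivative and a sharp bound on the first step make the modified Newton's method converge. We ask how many of its steps are needed before Newton's method can take over. For holomorphic operators on a complex Banach space that is uniformly convex and uniformly smooth of power type, such as $L^p$ with $1<p<\infty$, we prove that a fixed number suffices. This number, which we do not compute, depends only on the geometry of the space and on the center majorant. No Lipschitz constant is needed, the critical case is included, and Kantorovich's error estimate holds up to constants. The theorem covers the center-Lipschitz condition with $\ell_0\eta\le 1/2$ and the center $\gamma$-condition with $\gamma\eta\le3-2\sqrt2$. It fails for smooth real functions and, under the center $\gamma$-condition, for holomorphic operators on $\ell_1$.

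**MSC 2020.** 65J15, 65H10, 46G20, 47J25.

**Keywords.** Newton's method, modified Newton's method, center-Lipschitz condition, holomorphic operator, uniformly convex space, Harnack's inequality.

## 1. INTRODUCTION

Let $X$, $Y$ be Banach spaces, and let $F$ map the open ball $U(x_0,R)\subset X$ differentiably into $Y$, with $F'(x_0)$ invertible. The equation

$$F(x)=0 \tag{1}$$

may be solved by the modified Newton's method

$$y_{j+1}=y_j-F'(x_0)^{-1}F(y_j),\qquad y_0=x_0, \tag{2}$$

or by Newton's method

$$z_{n+1}=z_n-F'(z_n)^{-1}F(z_n). \tag{3}$$

Put $\eta=\|F'(x_0)^{-1}F(x_0)\|$. Let $\ell$ be the Lipschitz constant of $F'(x_0)^{-1}F'$, and let $\ell_0\le\ell$ be its center-Lipschitz constant at $x_0$. Kantorovich's theorem [10] gives convergence of (3) from $x_0$ when $\ell\eta\le1/2$. This was weakened in [1], and then in [3] to

$$\tfrac18\Big(4\ell_0+\sqrt{\ell_0\ell}+\sqrt{\ell_0\ell+8\ell_0^2}\Big)\eta\le\tfrac12. \tag{4}$$

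Criteria for (3) that use $\ell_0$ alone require a smaller constant than $1/2$ [8], [9]. Method (2), in contrast, needs only $\ell_0\eta\le1/2$, which is the sharp condition for a solution to exist.

Argyros [2] therefore proposed taking $N$ steps of (2) and starting (3) at $z_0=y_N$. The index $N$ in [2, Proposition 8] depends on $\ell$. It grows without bound as $\ell_0\eta\to1/2$, and it is undefined at $\ell_0\eta=1/2$. Yet this is where the switch matters most, since the error of (2) may then decay only like $1/j$. We ask whether one value of $N$ can serve for all equations.

We treat general center conditions. Call a continuous nondecreasing function $\omega:[0,1]\to[0,1]$ *admissible* if $\omega(1-r)=1-\kappa r+O(r^2)$ as $r\to0$, for some $\kappa>0$. Our hypotheses are

$$\|F'(x_0)^{-1}[F'(x)-F'(x_0)]\|\le\omega(\|x-x_0\|/R)\quad\text{for } x\in U(x_0,R), \tag{5}$$

$$\eta\le R\,\eta_\omega,\qquad \eta_\omega=\int_0^1(1-\omega(t))\,dt. \tag{6}$$

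They guarantee convergence of (2), and (6) is sharp [15], [16]. The majorant theorems for (3) in [10], [14]–[16] require more, namely bounds on the variation of $F'$ between pairs of points or on its Taylor coefficients.

We assume that $X$ is complex and has the following property. There are $K\ge1$ and $\alpha\in(0,1]$ such that, whenever $e\in X$ and $\lambda\in X^*$ satisfy $\|e\|=\|\lambda\|=\lambda e=1$,

$$\|x-e\|\le K(1-\operatorname{Re}\lambda x)^\alpha,\qquad \|\nu-\lambda\|\le K(1-\operatorname{Re}\nu e)^\alpha \tag{7}$$

for all $x$ and $\nu$ in the closed unit balls of $X$ and $X^*$. Since $1+\operatorname{Re}\lambda x\le\|x+e\|$, this holds if $X$ and $X^*$ have moduli of convexity of power type. By Clarkson's inequalities [5], it holds for $L^p$, $1<p<\infty$, and its closed subspaces, with constants depending only on $p$. It thus covers Hilbert spaces, the Sobolev spaces $W^{k,p}$, and $\mathbb C^d$ with the $p$-norm, uniformly in $d$.

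We prove that for holomorphic $F$ a single index $N=N(K,\alpha,\omega)$ suffices (Theorem 2). Neither (7) nor holomorphy can be omitted (Theorem 4 and Example 5).

The difficult case is that of a solution close to the boundary of the ball. We show that the equation then has exactly one nearly singular direction, and that it is asymptotically quadratic in this direction. The boundary estimates are in the spirit of the Julia–Carathéodory theorem [13] and of the rigidity theorem of Burns and Krantz [4]. The splitting of the error comes from work on singular and nearly singular roots [6], [12]. There, the structure of the singularity and bounds on higher derivatives are hypotheses. Here they are derived from (5)–(7).

## 2. SEMILOCAL CONVERGENCE ANALYSIS

Both methods are affine invariant. In the proofs we therefore take $Y=X$, $x_0=0$, $R=1$ and $F'(0)=I$. Write

$$G(x)=x-F(x),\quad A=G',\quad u(x)=1-\|x\|,\quad f(r)=\int_0^r(1-\omega(1-t))\,dt.$$

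Then $f(1)=\eta_\omega$, $0<f(r)<r$ for $r>0$, and $f'(r)=\kappa r+O(r^2)$. Moreover

$$\|A(x)\|\le\omega(\|x\|)=1-f'(u(x))<1.$$

Thus $F'$ is invertible on the open unit ball, and $F$ extends continuously to its closure. Method (2) reads $y_{j+1}=G(y_j)$. We call a point $y$ of the open ball *majorized* if $\|F(y)\|\le f(u(y))$.

The first lemma is the classical majorant argument for (2), in the form we need.

**LEMMA 1.** *Assume (5) and (6). Let $m_0=0$ and $m_{j+1}=\eta_\omega+\int_0^{m_j}\omega$, so that $m_j\uparrow1$. Then every $y_j$ is majorized, and $y_j$ converges to a zero $x^*$ of $F$, with*

$$\|y_j\|\le m_j,\qquad\|y_j-x^*\|\le1-m_j,\qquad f(u(x^*))\ge\eta_\omega-\eta.$$

*If $\|x^*\|<1$, then $x^*$ is the only zero in the closed ball, and every majorized point $y$ satisfies $\|y-x^*\|\le u(y)$.*

*Proof.* Induction gives $\|y_{j+1}-y_j\|\le m_{j+1}-m_j$, and hence convergence and the first two estimates.

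Suppose that $0<r\le u(y)$ and $d=\|F(y)\|\le f(r)$. Then $u(G(y))\ge r-d>0$, and

$$\|F(G(y))\|\le\int_0^d\omega(1-r+t)\,dt=d-f(r)+f(r-d).$$

So $f(r)-\|F(y)\|$ does not decrease when $(y,r)$ is replaced by $(G(y),r-d)$. Starting at $(0,1)$ shows that the $y_j$ are majorized and gives the third estimate. Starting at $(y,u(y))$, with $y$ majorized, gives a zero within distance $u(y)$ of $y$. Uniqueness follows from $\|A\|<1$ on the open ball. ∎

We now state the main result.

**THEOREM 2.** *Let $\omega$ be admissible, and let $X$ be a complex Banach space satisfying (7). There are $N$, $C$ and $c>0$, depending only on $K$, $\alpha$ and $\omega$, with the following property.*

*Let $F:U(x_0,R)\to Y$ be holomorphic and satisfy (5) and (6), and let $j\ge N$. Then Newton's method (3) with $z_0=y_j$ is well defined, remains in $U(x_0,R)$, and converges to $x^*$. For all $n\ge0$,*

$$\|z_n-x^*\|\le CR\,2^{-n}\exp\Big(-c\,2^n\sqrt{\eta_\omega-\eta/R}\Big). \tag{8}$$

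*Proof.* We use Theorem 7 of the next section. Choose $N$ with $1-m_N\le1/C_0$, where $C_0$ is the constant of that theorem. Lemma 1 gives $u(x^*)\ge c\sqrt{\eta_\omega-\eta}$. If $u(x^*)>0$, the assertions follow from Theorem 7.

If $u(x^*)=0$, apply this case to $F_\tau=F+(1-\tau)G(0)$ and let $\tau\uparrow1$. The iterates $y_j^\tau$ tend to $y_j$. The zeros of $F_\tau$ tend to $x^*$, because the bound $1-m_j$ is uniform in $\tau$. Theorem 7 gives $u(z_n^\tau)\ge2^{-n}(1-m_j)/C_0$. By induction on $n$, the points $z_n^\tau$ therefore converge to points of the open ball, and these are the Newton iterates for $F$. Estimate (8) passes to the limit. ∎

**COROLLARY 3.** *For $1<p<\infty$ there is an integer $N(p)$ such that Newton's method converges from $y_{N(p)}$ for every holomorphic $F$, defined on a ball $U(x_0,R)$ of a complex $L^p$ space, in each of the following cases.*

*(a) The center-Lipschitz condition holds with $R=2\eta$, and $\ell_0\eta\le1/2$.*

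*(b) The center $\gamma$-condition*

$$\|F'(x_0)^{-1}F'(x)-I\|\le(1-\gamma\|x-x_0\|)^{-2}-1$$

*holds with $R=(1-2^{-1/2})/\gamma$, and $\gamma\eta\le3-2\sqrt2$.*

*Proof.* In (a) take $\omega(t)=t$. In (b) take $\omega(t)=(1-\gamma Rt)^{-2}-1$, for which $R\eta_\omega=(3-2\sqrt2)/\gamma$. ∎

The next theorem shows that (b) fails for $p=1$.

**THEOREM 4.** *Let $\omega(t)=\sum_{k\ge1}\omega_kt^k$ have nonnegative coefficients and radius of convergence greater than one, with $\omega(1)=1$ and $\omega_4>0$. For every $N$ there are $d$ and a holomorphic $F$ on the unit ball of $(\mathbb C^d,\|\cdot\|_1)$, satisfying (5) and (6), for which Newton's method started at $y_N$ leaves the ball.*

*If $\omega$ is a polynomial, then $F$ can be chosen polynomial, and such that Newton's method reaches a point where $F'$ is singular.*

*Proof.* We count the $N$ modified steps and the later Newton steps together. Step $k$ leads from iterate $k$ to iterate $k+1$.

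*Step 1: a system that fills one variable per step.* This device is modeled on the decomposition of Newton iterates in [7]. Put $\psi(t)=\eta_\omega+\int_0^t\omega$. Let $\chi_j=0$ for $j<N$ and $\chi_j=1$ for $j\ge N$. Define $t_0=0$ and

$$t_{j+1}=\psi(t_j)+\chi_j\,\omega(t_j)\,d_j,\qquad d_j=t_{j+1}-t_j.$$

Then $u_j=1-t_j$ decreases to zero. For $j\ge N$, both $d_j$ and $u_{j+1}$ are $\frac12u_j(1+O(u_j))$.

Take variables $q_0,\dots,q_J$, with $J$ to be chosen later, and set

$$P_j=\sum_{i<j}q_i,\qquad \Psi_j=\psi(P_j)+\chi_j\,\omega(P_j)q_j,\qquad \Gamma_j=\Psi_j-\Psi_{j-1},\qquad\Psi_{-1}=0.$$

Each $\Gamma_j$ has nonnegative coefficients. The system $q_j=\Gamma_j$ is equivalent to $P_{j+1}=\Psi_j$. Substitution shows that its iterate $k$ is

$$(d_0,\dots,d_{k-1},0,\dots,0). \tag{9}$$

*Step 2: the perturbed system.* Fix $n\ge\max(N,1)$ with $d_n\le t_n$. Put $\Lambda=(d_n/t_n)P_n$, $q=q_n$ and

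$$S=\Lambda^4q-\Lambda^2q^3+\tfrac35\Lambda q^4,\qquad \Pi=\tfrac35(\Lambda q^4-\Lambda^2q^3),\qquad V=\Lambda^3q^2+\Lambda^2q^3+\Lambda q^4.$$

Let $c_0=\omega_4/2$ and $0<\epsilon,\delta\le c_0$. Replace $\Gamma_n$ by $\Gamma_n+\epsilon\Pi$ and $\Gamma_{n+1}$ by $\Gamma_{n+1}-\epsilon\Pi$. Add unknowns $w_n,\dots,w_J$, with the equations

$$w_n=\epsilon S,\qquad w_{n+1}=\delta P_n^2w_n^3,$$

$$w_j=\omega(P_j)q_j-\omega(P_j-w_{j-1})(q_j-w_j)\qquad(j\ge n+2).$$

We use the $\ell_1$ norm in the coordinates $q_j$ for $j<n$, and $w_j$, $q_j-w_j$ for $j\ge n$. Write the system in these coordinates as $x=G(x)$. Then $\|G(0)\|=\eta_\omega$, and the components of $G$ sum to $\Psi_J$.

*Step 3: verification of (5).* Coefficientwise, the original $\Gamma_n$ dominates $\omega_4P_n^4q$, and the original $\Gamma_{n+1}$ dominates $\omega_4(P_n^3q^2+P_n^2q^3+P_nq^4)$. It follows that every component of $G$ other than $\epsilon S$ has nonnegative coefficients. The component belonging to $q_{n+1}-w_{n+1}$ keeps this property after $c_0V$ is subtracted.

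We claim that, for small $\epsilon$ and for $\partial=\partial_q$ or $\partial_\Lambda$,

$$\epsilon|\partial S|+c_0|\partial V|\le\partial(\epsilon S+c_0V)(|\Lambda|,|q|). \tag{10}$$

Put $\tau=q/\Lambda$. After a common monomial is removed, the pair $(\partial S,\partial V)$ becomes one of

$$(\phi_1,\phi_2)=\big(1-3\tau^2+\tfrac{12}5\tau^3,\ 2\tau+3\tau^2+4\tau^3\big),\qquad\big(4-2\tau^2+\tfrac35\tau^3,\ 3\tau+2\tau^2+\tau^3\big).$$

The minima of $\phi_1$ on $[0,\infty)$ are $11/36$ and $172/243$, so $\phi_1(r)\ge c(1+r^3)$. A real polynomial $\phi=\sum b_k\tau^k$ satisfies

$$|\phi(re^{i\varphi})|^2=\phi(r)^2-2\sum_{j<k}b_jb_kr^{j+k}\big(1-\cos(k-j)\varphi\big).$$

Hence

$$|\phi_1(re^{i\varphi})|-\phi_1(r)\le Cr^2(1-\cos\varphi),\qquad \phi_2(r)-|\phi_2(re^{i\varphi})|\ge cr^2(1-\cos\varphi).$$

This proves (10) for an $\epsilon$ independent of $J$ and $\delta$. We fix such an $\epsilon$.

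The polynomial $\epsilon S+c_0V$ has nonnegative coefficients. Writing $|x|$ for the vector of moduli of the coordinates, we obtain for every coordinate $i$

$$\sum_k|\partial_iG_k(x)|\le\partial_i\Psi_J(|x|)\le\omega(\|x\|_1).$$

This is (5).

*Step 4: the iterates.* As long as the method is defined, the $q$-variables still follow (9). Indeed, $\Pi$ and its gradient vanish at the iterates $k\le n$. From iterate $n+1$ on, $\Lambda=q=d_n$ do not move, and $\Pi=0$.

The variable $w_n$ is zero through iterate $n$. It equals $h=\epsilon d_n^5$ at iterate $n+1$ and $3h/5$ at iterate $n+2$. Hence $w_{n+1}$ is zero through iterate $n+1$, and at iterate $n+2$ it equals

$$\delta t_n^2\big(h^3+3h^2(3h/5-h)\big)=-\delta t_n^2h^3/5<0.$$

In general $w_j$ is zero through iterate $j$. Let $-\nu_j$ be the value of $w_{j-1}$ at iterate $j$. Linearizing the equation for $w_j$ gives, for $j\ge n+2$,

$$\nu_{n+2}=\delta t_n^2h^3/5,\qquad \nu_{j+1}=d_j\,\frac{\omega(t_j+\nu_j)-\omega(t_j)}{1-\omega(t_j+\nu_j)}. \tag{11}$$

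This recursion does not involve $J$. While $\rho_j=\nu_j/u_j$ lies in $(0,1)$, the mean value theorem gives

$$0<\rho_{j+1}^{-1}\le(1+Cu_j)(\rho_j^{-1}-1).$$

Since $\sum u_j<\infty$, this cannot continue forever. Let $J$ be the first index with $\nu_J\ge u_J$. At iterate $J$ the quantity $P_J-w_{J-1}$, which is a sum of distinct coordinates, equals $t_J+\nu_J\ge1$. So the method has left the ball by that time.

If $\omega$ is a polynomial, so is $G$. Each map $\nu_j\mapsto\nu_{j+1}$ in (11) is an increasing bijection of $(0,u_j)$ onto $(0,\infty)$. We can thus decrease $\delta$ until $\nu_J=u_J$. In the variables $(q_0,\dots,q_J,w_n,\dots,w_J)$ the derivative $F'$ is triangular. Unless it is singular earlier, its last diagonal entry at iterate $J$ is $1-\omega(1)=0$. ∎

**EXAMPLE 5.** Smoothness cannot replace holomorphy. Let $\omega(t)=t$, $N\ge1$, $t=m_N\ge1/2$ and $r=1-t$. Choose a smooth $\phi$ with support in $(t,t+r/2)$, with $0\le\phi\le1$ and $\int\phi=3r^2/8$. On the real line put

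$$F(x)=-\tfrac12(1-x)^2+\int_0^x\phi.$$

Then $|F'(x)-1|\le|x|$, $\eta=1/2$ and $y_N=t$. Newton's method alternates between $t$ and $t+r/2$.

**EXAMPLE 6.** On the unit disc let

$$F(z)=z-\frac12-\int_0^z\zeta\,\frac{r-\zeta}{1-r\zeta}\,d\zeta,\qquad0<r<1.$$

Here $\ell_0=1$, $\eta=1/2$ and $\ell\ge2/(1-r)$. With these constants (4) fails, and [2, Proposition 8] provides no switching index. Corollary 3 gives one index for all $r$.

## 3. LOCAL CONVERGENCE ANALYSIS

We keep the normalization of Section 2 and put $s=u(x^*)$. The point of the next theorem is that its radius $1/C_0$ does not shrink as $s\to0$.

**THEOREM 7.** *Let $F$ be holomorphic, let $\omega$ be admissible, and assume (5)–(7) and $s>0$. There is a constant $C_0=C_0(K,\alpha,\omega)$ such that Newton's method is well defined from every majorized $z_0$ with $\|z_0-x^*\|\le1/C_0$, and*

$$\|z_n-x^*\|\le C_02^{-n}\exp(-2^ns/C_0),\qquad u(z_n)\ge2^{-n}u(z_0)/C_0. \tag{12}$$

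The proof rests on five lemmas, all concerning small $s$. Let $e=x^*/\|x^*\|$, choose $\lambda$ with $\|\lambda\|=\lambda e=1$, and put $A_*=A(x^*)$ and $\beta=\alpha/(1+\alpha)$. For $M\ge1$ define the convex set

$$\Omega_M=\{x:\|x-x^*\|\le Mu(x)\}.$$

For $x\in\Omega_M$ we write $u=u(x)$. Then

$$s\le(M+1)u,\qquad\|x-e\|\le(2M+1)u,\qquad U(x,u/2)\subset\Omega_{2M+1}.$$

On the segment $x_\sigma=x^*+\sigma(x-x^*)$, $0\le\sigma\le1$, we have

$$\max\{\sigma u,\ s/(M+1)\}\le u(x_\sigma)\le(M+1)u. \tag{13}$$

In the lemmas, all constants and smallness thresholds depend only on $K$, $\alpha$, $\omega$ and $M$. The letter $\theta$ denotes a function of $s$, depending on the same data, that tends to zero with $s$.

Two facts will be used repeatedly. First, let $h$ be holomorphic with $\operatorname{Re}h\ge0$ on $U(x,r)$. The inequalities of Carathéodory and Harnack, applied on complex lines, give

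$$r\|h'(x)\|+r^2\|h''(x)\|\le C\operatorname{Re}h(x),\qquad \operatorname{Re}h\le3\operatorname{Re}h(x)\ \text{ on }U(x,r/2). \tag{14}$$

If $\operatorname{Re}h\ge0$ on the whole unit ball, then

$$\operatorname{Re}h(x)\le C\,(u/s)\operatorname{Re}h(x^*)\qquad(x\in\Omega_M). \tag{15}$$

To see this, pass from $x^*$ to $(1-u)e$ by Harnack's inequality in the disc $\{\zeta e:|\zeta|<1\}$. Then apply (14) a bounded number of times along the segment from $(1-u)e$ to $x$.

Second, a norming functional $\nu$ of a vector $y$ satisfies $\operatorname{Re}\nu e\ge1-2\|y-e\|$. By (7), $\|\nu-\lambda\|\le2K\|y-e\|^\alpha$. It follows that

$$0\le\|y\|-\operatorname{Re}\lambda y\le2K\|y-e\|^{1+\alpha}. \tag{16}$$

It also follows that $\|x+w\|\le\|x\|+2K\|w\|\,\|x+w-e\|^\alpha$ when $\lambda w=0$. Hence

$$\|x+w\|<1\qquad\text{if }x\in\Omega_M,\ \ \lambda w=0,\ \ \|w\|\le cu^{1-\beta}. \tag{17}$$

**LEMMA 8.** *On $\Omega_M$,*

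$$1-\operatorname{Re}\lambda A(x)e\le Cu,\qquad\|A(x)e-e\|+\|\lambda A(x)-\lambda\|\le Cu^\alpha, \tag{18}$$

$$\|G''(x)\|\le Cu^{\beta-1},\qquad\|A(x)-A_*\|\le Cu^\beta. \tag{19}$$

*Proof.* Applying $\lambda$ to $x^*=G(0)+\int_0^{1-s}A(te)e\,dt$ gives

$$\int_0^{1-s}\big(\omega(t)-\operatorname{Re}\lambda A(te)e\big)\,dt\le f(s)\le Cs^2.$$

The integrand is nonnegative. So $1-\operatorname{Re}\lambda A(te)e\le Cs$ for some $t\in[1-2s,1-s]$, and by (14) the same bound holds at $x^*$. Now (15) and (7) yield (18).

Cauchy's estimate for $A(\cdot)e-e$ on $U(x,u/2)$ gives $\|G''(x)(e,\cdot)\|\le Cu^{\alpha-1}$. For $\lambda w=0$, Cauchy's estimate for $A$ on the disc provided by (17) gives $\|G''(x)(w,\cdot)\|\le Cu^{\beta-1}\|w\|$. This proves the first part of (19). The second follows by integration, using (13). ∎

**LEMMA 9.** *For $x\in\Omega_M$ with $u$ small, $A(x)$ has a simple eigenvalue $a(x)=1+O(u^\beta)$, holomorphic in $x$, whose spectral projection is $e\otimes\lambda+O(u^\beta)$. Moreover*

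$$|1-a(x)|\,\|(I-A(x))^{-1}\|=1+O(u^\beta). \tag{20}$$

*At $x^*$ the projection is $v\otimes\mu$, where $\|v\|=\mu v=1$ and $\|v-e\|+\|\mu-\lambda\|\le Cs^\alpha$. With $Q=I-v\otimes\mu$ and a constant $\vartheta<1$,*

$$\|A_*^jQ\|\le C\vartheta^j\qquad(j\ge0). \tag{21}$$

*Proof.* Put $b=1-\eta_\omega\in(0,1)$. The map $\Phi=(G-G(0))/b$ sends the unit ball into itself. Since $\operatorname{Re}\lambda\Phi(x^*)\ge1-s/b$, we have $\Phi(x^*)=e+O(s^\alpha)$.

Fix a small $r>0$ and an integer $k$, and put $\rho_i=rb^{k-i}$. Write the orbit of $(1-\rho_0)e$ under $\Phi$ as $x^{(i)}=e-\rho_ih_i$, with $h_0=e$. Suppose that $\|h_i-e\|\le1/4$ and that $s$ is small in terms of $r$ and $k$. Then $x^{(i)}\in\Omega_2$. Integrating $A$ from $x^*$ to $x^{(i)}$, and using $\|A\|\le1$ and (18), we get

$$\|h_{i+1}-e\|\le\|h_i-e\|+C\rho_i^\alpha+Cs^\alpha/\rho_0.$$

As $\sum_{i\le k}\rho_i^\alpha\le Cr^\alpha$, the bound $\|h_i-e\|\le1/4$ persists for all $i\le k$.

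The derivative of $\Phi^k$ at $x^{(0)}$ is $b^{-k}A(x^{(k-1)})\cdots A(x^{(0)})$. By (19), the product of the $A(x^{(i)})$ differs from $A_*^k$ by at most $Cr^\beta$. Cauchy's estimate for $\Phi^k$, together with (17), therefore gives

$$\|A_*^kw\|\le C\big(r^\beta+r^{\beta-1}b^{k\beta}\big)\|w\|\qquad(\lambda w=0).$$

Choose first $r$ and then $k$ so that the factor on the right is at most $1/8$.

Let $P=I-e\otimes\lambda$. By (18), $A_*$ lies within $Cs^\alpha$ of $A^0=e\otimes\lambda+PA_*P$. For small $s$ we have $\|(PA_*P)^k\|\le1/2$, and also $\|PA_*P\|\le4$. Fix $\vartheta\in(2^{-1/k},1)$. The resolvent of $A^0$ is then bounded by a constant on

$$\{\zeta:|\zeta|\ge\vartheta,\ |\zeta-1|\ge(1-\vartheta)/2\}.$$

Since $\|A(x)-A^0\|\le Cu^\beta$, the assertions follow from the Neumann series and the contour integrals for the spectral projections [11]. For (20), note that $(I-A(x))^{-1}$ equals the projection divided by $1-a(x)$, plus an operator of norm $O(1)$. ∎

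**LEMMA 10.** *Put $D=(1-a(x^*))/\kappa$. Then $|D|\le Cs$ and $|\operatorname{Re}D-s|\le\theta s$. For $x\in\Omega_M$ with $u$ small,*

$$\|a'(x)-\kappa\lambda\|\le\theta s/u+Cu^\beta. \tag{22}$$

*Moreover, if $i\ge0$ and $2^{i+1}s\le1$, there is a majorized point $\hat y_i$ with $2^is\le u(\hat y_i)<2^{i+1}s$.*

*Proof.* For $0\le\tau\le1$ let $y(\tau)$ be the zero of $F+(1-\tau)G(0)$. By Lemma 1 and the implicit function theorem, this is a $C^1$ path from $0$ to $x^*$, and $(I-A(y))y'=G(0)$.

Put $g(y)=\|(I-A(y))^{-1}\|^{-1}$, so that $g(y)\ge f'(u(y))$. Integrating with respect to arc length up to the parameter $\tau$, we find

$$\tau\eta\ge\int g\ge\int f'(u)\ge f(1)-f(u(y(\tau))).$$

Since $\|F(y(\tau))\|=(1-\tau)\eta$, every point of the path is majorized, and so lies in $\Omega_1$. Taking $\tau=1$ gives $\int(g-f'(u))\le f(s)$.

Let $I_i$ be the part of the last integral on which $\rho\le u<2\rho$, where $\rho=2^is$. Then

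$$\sum_iI_i\le Cs^2. \tag{23}$$

That part of the path has length at least $\rho$. It therefore contains a point $\hat y_i$ at which $g-f'(u)\le I_i/\rho$. For small $\rho$, (20) gives

$$|1-a(\hat y_i)|\le\kappa u(\hat y_i)+C(I_i/\rho+\rho^{1+\beta}). \tag{24}$$

Consider the holomorphic function

$$h(x)=1-a(x)-\kappa(1-\lambda x).$$

From $|a(x)|\le\omega(\|x\|)$ and (16) we get $\operatorname{Re}h\ge-Cu^{1+\beta}$ on each $\Omega_M$. From (24) we get $\operatorname{Re}h(\hat y_i)\le C(I_i/\rho+\rho^{1+\beta})$.

Given $x\in\Omega_M$, choose $i$ with $\rho\le\max(u,s)<2\rho$. The segment from $\hat y_i$ to $x$ has length at most $C\rho$, and its distance from the unit sphere is comparable to $\rho$. Applying (14) along it to $h+C\rho^{1+\beta}$ gives

$$|\operatorname{Re}h(x)|+u\|h'(x)\|\le C(I_i/\rho+\rho^{1+\beta}). \tag{25}$$

In particular $\|h'(x)\|\le C(s^2/u^2+u^\beta)$. With (24), this yields $|1-a(x)|\le Cu$, and so $|D|\le Cs$.

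We claim that $\operatorname{Re}h(x^*)=o(s)$, uniformly over all equations. Take any sequence of equations with $s\to0$. On each compact subset of the right half-plane, the functions

$$H_s(\zeta)=h((1-s\zeta)e)/s$$

are eventually defined and uniformly bounded. Any limit $H$ of a subsequence has $\operatorname{Re}H\ge0$. By (23), and by (25) with $M=1$,

$$\sum_{i\ge0}2^i\operatorname{Re}H(2^i)<\infty.$$

Harnack's inequality in the half-plane gives $2^i\operatorname{Re}H(2^i)\ge\operatorname{Re}H(1)$. Hence $\operatorname{Re}H(1)=0$, which proves the claim. Since $h(x^*)=\kappa(D-s)$, the estimate for $\operatorname{Re}D$ follows.

Finally, fix $T>1$. If $u\ge Ts$, then $\|h'(x)\|\le(C/T)s/u+Cu^\beta$. If $u\le Ts$, the claim and (14), applied along the segment from $x^*$ to $x$, show that $\|h'(x)\|\to0$ uniformly as $s\to0$. As $T$ is arbitrary, (22) follows. ∎

The bound (19) allows $G''$ to be large. Its component along the nearly singular direction is much smaller. Put $L=\log(2/u)$.

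**LEMMA 11.** *For $x\in\Omega_M$ with $u$ small,*

$$\|\mu G''(x)\|\le CL^2,\qquad\|\mu(A(x)-A_*)\|\le CuL^2, \tag{26}$$

$$\mu A(x)v=a(x)+O(u^{1+\beta}L^2),\qquad\mu G''(x)(v,v)=\kappa+O(\theta s/u+u^\beta L^2). \tag{27}$$

*Proof.* By (21), $|a(x^*)|^j\|\mu\|\le1+C\vartheta^j$. By Lemma 10, $|a(x^*)|\ge1-Cs$. Taking $j=\lceil\log s/\log\vartheta\rceil$ gives $\|\mu\|\le1+Cs\log(1/s)$.

The function $\phi(x)=\|\mu\|-\mu A(x)v$ has nonnegative real part on the unit ball. On $\Omega_M$, inequality (15) bounds this real part by $Cu\log(1/s)$, and (18) bounds it by $C(u+s^\alpha)$. Use the first bound if $u\le s^\alpha$ and the second otherwise. In both cases $\operatorname{Re}\phi\le CuL$. By (14) and the symmetry of $G'''$,

$$\|\mu G'''(x)(v,\cdot,\cdot)\|=\|\phi''(x)\|\le CL/u$$

on all of $\Omega_M$.

For small $u$ and $0\le t\le1/4$ we have

$$\|x-tv\|\le(1-t)\|x\|+t\|x-v\|\le1-u-t/2.$$

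So $x-tv\in\Omega_{M+2}$, and $\|G''(x-v/4)\|\le C$ by Cauchy's estimate. Integrating the bound on $\mu G'''$ along this segment proves the first part of (26). The second follows from (13).

Let $v_x$ be the eigenvector belonging to $a(x)$ with $\mu v_x=1$. Then $\|v_x-v\|\le Cu^\beta$, and

$$a(x)=\mu A(x)v+\mu(A(x)-A_*)(v_x-v).$$

This gives the first part of (27). Cauchy's estimate for $\mu A(\cdot)v-a$ on $U(x,u/2)$, together with (22), gives the second. ∎

For $x\in X$ and $0<r\le1$ we now write

$$E=x^*-x=\xi v+w\quad(\mu w=0),\qquad Z=D+\xi,\qquad[x]_r=|\xi|+r^{-\beta/2}\|w\|.$$

By (16) and Lemmas 9 and 10, every $x\in X$ satisfies

$$u(x)=\operatorname{Re}Z+O\big(\theta s+(s+\|E\|)^{1+\alpha}\big). \tag{28}$$

**LEMMA 12.** *Let $x\in\Omega_M$ with $u$ small, and put $\varepsilon=\theta\sqrt{s/u}+u^{\beta/4}$. The coordinates $\xi_+$, $w_+$ of the Newton iterate of $x$ satisfy*

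$$\Big|\xi_+-\frac{\xi^2}{2Z}\Big|+u^{-\beta/2}\|w_+\|\le C\varepsilon\,\frac{[x]_u^2}{u}. \tag{29}$$

*If $x$ is majorized, then*

$$\|w\|\le Cu^{1+\beta},\qquad|Z^2-D^2|\le(1+C\varepsilon)u^2. \tag{30}$$

*Proof.* The new error $E_+$ solves $(I-A(x))E_+=r_x$, where

$$r_x=F(x)+(I-A(x))E=\int_0^1\sigma\,G''(x_\sigma)(E,E)\,d\sigma. \tag{31}$$

From (13), (19), (26) and (27),

$$\|r_x\|\le Cu^{\beta-1}[x]_u^2,\qquad\mu r_x=\tfrac\kappa2\xi^2+O(\varepsilon[x]_u^2). \tag{32}$$

Next integrate (22) from $x^*$ to $x$, using $u(x_\sigma)\ge c\sqrt{\sigma us}$. With (27), this gives

$$1-\mu A(x)v=\kappa Z+O(\varepsilon u). \tag{33}$$

Also $|Z|\ge u/2$, by (28).

Apply $Q$ and $\mu$ to the equation for $E_+$. By (19), (21) and (26),

$$\|w_+\|\le Cu^\beta\big(|\xi_+|+[x]_u^2/u\big),$$

$$(1-\mu A(x)v)\,\xi_+=\mu r_x+O(uL^2\|w_+\|).$$

Since $u^\beta L^2$ is small, these imply $|\xi_+|\le C[x]_u^2/u$ and $\|w_+\|\le Cu^{\beta-1}[x]_u^2$. Substituting these bounds back, and using (32) and (33), proves (29).

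Now let $x$ be majorized, so that $\|E\|\le u$ and $\|F(x)\|\le Cu^2$. By (19), $F(x)=-(I-A_*)E+O(u^{1+\beta})$. Applying $Q$ gives the bound on $w$, and hence $[x]_u\le Cu$. By (26) and (31)–(33),

$$\mu F(x)=\tfrac\kappa2\xi^2-\kappa Z\xi+O(\varepsilon u^2)=-\tfrac\kappa2(Z^2-D^2)+O(\varepsilon u^2).$$

Comparing with $|\mu F(x)|\le\|\mu\|f(u)$ completes the proof. ∎

Without its error term, (29) reads $Z_+=\frac12(Z+D^2/Z)$. This is Newton's method for $Z^2=D^2$.

*Proof of Theorem 7.* Suppose that the theorem is false. Then for every integer $k$ there are a space, an equation and a majorized $z_0$, with $\|z_0-x^*\|\le1/k$, for which the conclusion with $C_0=k$ fails. The data $K$, $\alpha$ and $\omega$ are the same for all $k$. We shall find a subsequence along which (12) holds with a fixed constant, which is a contradiction.

Suppose first that $s$ stays bounded below along a subsequence. On $U(x^*,s/2)$, both $\|G''\|$ and $\|(I-A)^{-1}\|$ are at most $C/s$. So (31) gives $\|E_{n+1}\|\le C\|E_n\|^2/s^2$. Since $\|E_0\|\to0$, (12) follows.

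We may thus assume $s\to0$, and hence $u(z_0)\to0$. From (30) and $u\le s+\|E\|$ we have $u(z_0)\le2(s+|\xi_0|)$. Fix a large constant $T$. The iteration passes through three stages.

*Stage 1: $|\xi_n|>Ts$.* If $|\xi_0|\le Ts$, set $n_1=0$ and go to Stage 2. Otherwise, $|\xi_0|\le\|\mu\|u(z_0)$ and (28) give $|\arg\xi_0|\le\pi/48$ for large $T$ and $k$. We show by induction that

$$|\arg\xi_n|\le\pi/24,\qquad\|w_n\|\le|\xi_n|^{1+\beta/2} \tag{34}$$

up to and including the first index $n_1$ with $|\xi_{n_1}|\le Ts$.

For $n=0$, the bound on $w_0$ follows from (30). If (34) holds and $|\xi_n|>Ts$, then (28) shows that $z_n\in\Omega_3$ and that $u(z_n)$ is comparable to $|\xi_n|$. By (29),

$$\xi_{n+1}=\tfrac12\xi_n(1+O(\delta_n)),\qquad\|w_{n+1}\|\le C\delta_n|\xi_n|^{1+\beta/2},$$

where $\delta_n=(s/|\xi_n|)^{1/2}+|\xi_n|^{\beta/4}$. The moduli $|\xi_n|$ decrease geometrically, so $\sum\delta_n\le CT^{-1/2}+o(1)$. For large $T$ and $k$, this closes the induction.

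It also shows that $|\xi_n|$ is comparable to $2^{-n}|\xi_0|$ for $n\le n_1$, and that $|\xi_{n_1}|\ge Ts/3$. Since $|D|\le Cs$, we conclude that

$$|\arg Z_{n_1}|\le\pi/12,\qquad|Z_{n_1}|\ge|D|. \tag{35}$$

*Stage 2: $|\xi_n|=O(s)$.* Pass to a subsequence along which $D/s\to\hat D$ and $Z_{n_1}/s\to\hat Z_0$, and along which $n_1$ is either always zero or always positive. By Lemma 10, $\operatorname{Re}\hat D=1$.

Apply (28) and (30) to the points $\hat y_i$, and take limits for each fixed $i$. We obtain numbers $W_i$ with

$$\operatorname{Re}W_i\ge2^i,\qquad|W_i^2-\hat D^2|\le(\operatorname{Re}W_i)^2.$$

These inequalities imply $|\operatorname{Im}W_i|\le|\hat D|$ and $\operatorname{Re}(\hat D^2/W_i^2)\ge0$. Letting $i\to\infty$ gives $|\arg\hat D|\le\pi/4$.

We claim that the orbit $\hat Z_{i+1}=\frac12(\hat Z_i+\hat D^2/\hat Z_i)$ stays in the open right half-plane and converges to $\hat D$.

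If $n_1=0$, then $r=\operatorname{Re}\hat Z_0\ge1/2$, because $z_0\in\Omega_1$. Also $|\hat Z_0^2-\hat D^2|\le r^2$, by (30). Induction gives

$$\operatorname{Re}\hat Z_i\ge2^{-i}r,\qquad|\hat Z_i^2-\hat D^2|\le4^{-i}r^2,$$

and the claim follows.

If $n_1>0$, put $V_i=\hat Z_i/\hat D$, so that $V_{i+1}=\frac12(V_i+1/V_i)$. By (35), $|V_0|\ge1$ and $|\arg V_0|\le\pi/3$. The ratio $(V_i-1)/(V_i+1)$ is squared at each step, so $V_i\to1$. As long as $|V_i|\ge1$, the argument of $\hat Z_{i+1}$ lies between those of $\hat Z_i$ and $\hat D$, and $\operatorname{Re}V_{i+1}\ge1/2$. At the first index with $|V_i|<1$, if there is one, we therefore have $|(V_i-1)/(V_i+1)|^2\le1/3$. At all later indices $|\arg V_i|\le\arcsin(3/5)<\pi/4$. The claim follows in this case too.

We have $\|w_{n_1}\|=O(s^{1+\beta/2})$, by (30) or (34). Induction on $i$ now shows that, for each fixed $i\ge1$,

$$Z_{n_1+i}/s\to\hat Z_i,\qquad\|w_{n_1+i}\|=o(s^{1+\beta/2}).$$

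Indeed, at each step (28) and $\operatorname{Re}\hat Z_i>0$ place the iterate in some $\Omega_M$ with $M$ independent of $k$, so that (29) applies.

Fix $i\ge1$ with $|\hat Z_i-\hat D|<1/20$, and put $n_2=n_1+i$. For large $k$ we have $[z_{n_2}]_s\le s/10$.

*Stage 3: quadratic convergence.* If $[z_n]_s\le s/10$, then $z_n\in\Omega_1$ and $|u(z_n)-s|\le s/10$. Here $\varepsilon=o(1)$, so (29) gives $[z_{n+1}]_s\le[z_n]_s^2/s$. Hence

$$\|E_n\|\le s\,10^{-2^{n-n_2}},\qquad u(z_n)\ge0.9s\qquad(n\ge n_2). \tag{36}$$

For $n\le n_2$, the first two stages show that $s+\|E_n\|$ and $u(z_n)$ are both comparable to $2^{-n}u(z_0)$, with constants independent of $k$. In particular, $2^{n_2}s$ is comparable to $u(z_0)\le1$. Together with (36), this gives (12) with a constant independent of $k$. ∎

## 4. CONCLUSION

For holomorphic equations in spaces satisfying (7), the center conditions that make the modified Newton's method converge also control Newton's method after a fixed number of modified steps. The slow phase of the combined method of [2] need not lengthen as the Lipschitz constant grows, as the dimension grows, or as the data approach the threshold of solvability. Theorem 4 and Example 5 show that this depends on both the norm and the complex structure.

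The proof uses compactness, and it gives no numerical value for $N$. It does not cover the maximum norm. Since Theorem 4 requires $\omega_4>0$, the case $\omega(t)=t$ in $\ell_1$ is also left undecided.

## REFERENCES

[1] ARGYROS, I.K., *On the Newton–Kantorovich hypothesis for solving equations*, J. Comput. Appl. Math., **169**, pp. 315–332, 2004.

[2] ARGYROS, I.K., *Approximating solutions of equations using Newton's method with a modified Newton's method iterate as a starting point*, Rev. Anal. Numér. Théor. Approx., **36**, no. 2, pp. 123–138, 2007.

[3] ARGYROS, I.K. and HILOUT, S., *Weaker conditions for the convergence of Newton's method*, J. Complexity, **28**, pp. 364–387, 2012.

[4] BURNS, D.M. and KRANTZ, S.G., *Rigidity of holomorphic mappings and a new Schwarz lemma at the boundary*, J. Amer. Math. Soc., **7**, pp. 661–676, 1994.

[5] CLARKSON, J.A., *Uniformly convex spaces*, Trans. Amer. Math. Soc., **40**, pp. 396–414, 1936.

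[6] DECKER, D.W. and KELLEY, C.T., *Expanded convergence domains for Newton's method at nearly singular roots*, SIAM J. Sci. Statist. Comput., **6**, pp. 951–966, 1985.

[7] ESPARZA, J., KIEFER, S. and LUTTENBERGER, M., *Newtonian program analysis*, J. ACM, **57**, no. 6, article 33, 2010.

[8] GUTIÉRREZ, J.M. and HERNÁNDEZ, M.A., *Newton's method under weak Kantorovich conditions*, IMA J. Numer. Anal., **20**, pp. 521–532, 2000.

[9] GUTIÉRREZ, J.M., MAGREÑÁN, Á.A. and ROMERO, N., *On the semilocal convergence of Newton–Kantorovich method under center-Lipschitz conditions*, Appl. Math. Comput., **221**, pp. 79–88, 2013.

[10] KANTOROVICH, L.V. and AKILOV, G.P., *Functional Analysis*, 2nd ed., Pergamon Press, Oxford, 1982.

[11] KATO, T., *Perturbation Theory for Linear Operators*, 2nd ed., Springer, Berlin, 1976.

[12] REDDIEN, G.W., *On Newton's method for singular problems*, SIAM J. Numer. Anal., **15**, pp. 993–996, 1978.

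[13] RUDIN, W., *Function Theory in the Unit Ball of $\mathbb C^n$*, Springer, New York, 1980.

[14] SMALE, S., *Newton's method estimates from data at one point*, in The Merging of Disciplines: New Directions in Pure, Applied, and Computational Mathematics, Springer, New York, pp. 185–196, 1986.

[15] WANG, X., *Convergence of Newton's method and inverse function theorem in Banach space*, Math. Comp., **68**, pp. 169–186, 1999.

[16] ZABREJKO, P.P. and NGUEN, D.F., *The majorant method in the theory of Newton–Kantorovich approximations and the Pták error estimates*, Numer. Funct. Anal. Optim., **9**, pp. 671–684, 1987.
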